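\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{prot}{Protocol}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\vN}{\mathsf{n}}
\newcommand{\vT}{\mathsf{t}}
\newcommand{\vF}{\mathsf{f}}
\newcommand{\vM}{\mathsf{m}}
\newcommand{\vR}{\mathsf{r}}
\newcommand{\vD}{\mathsf{d}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\Sserv}{S_{\mathrm{serv}}}
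\newcommand{\Suser}{S_{\mathrm{user}}}

\begin{document}

\title{Capacity of Multi-Round Quantum Private Information Retrieval with Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In symmetric $\vT$-private quantum private information retrieval (QPIR), a user obtains one of $\vF$ files from $\vN$ servers by classical queries and quantum answers. No $\vT$ servers may learn which file was requested, and the user may learn nothing about the other files. Song and Hayashi proved that the capacity with one round and entangled servers is $\min\{1,2(\vN-\vT)/\vN\}$, and asked what happens with several rounds or without entanglement. We prove that with two rounds the capacity is $1$ for every $1\le\vT<\vN$. The servers share no entanglement, only a random string whose length is negligible compared with that of a file. When all parties follow the protocol, there is no error and both secrecy conditions hold perfectly. When up to $\vN-1$ servers deviate arbitrarily, their information about the request still tends to zero. We also determine the one-round symmetric capacity for every rate of shared entanglement, with a strong converse.
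\end{abstract}

\section{Introduction}

\subsection{Private information retrieval with colluding servers}

Private information retrieval (PIR) \cite{CGKS98} lets a user read one of $\vF$ files, replicated on $\vN$ servers, while hiding the index of that file. A protocol is \emph{$\vT$-private} if the index is hidden from every coalition of $\vT$ servers. It is \emph{symmetric} if the remaining files are hidden from the user \cite{GIKM00}. The capacity is the best ratio of file length to download length for long files. Classically, the $\vT$-private capacity is $(1-\vT/\vN)/(1-(\vT/\vN)^{\vF})$ \cite{SJ18}, and the symmetric $\vT$-private capacity is $(\vN-\vT)/\vN$ \cite{WS17}. Sun and Jafar \cite{SJmulti} proved that further rounds of interaction do not increase the first of these.

In quantum PIR (QPIR) as formulated in \cite{SH19}, the queries remain classical, the answers are quantum, and the servers may be entangled. After treating $\vT=1$ \cite{SH19} and $\vT=\vN-1$ \cite{SH19b}, Song and Hayashi \cite[Theorem~1]{SH20} proved that the one-round symmetric $\vT$-private QPIR capacity is
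\begin{equation}\label{eq:SH}
\min\{1,\,2(\vN-\vT)/\vN\}.
\end{equation}
Later work extended this gain of a factor of at most two to coded storage \cite{ASHPHH22} and to secure storage with eavesdroppers \cite{ANVU25}. For $\vT\le\vN/2$, the multi-round capacity with entangled servers is $1$ \cite[Corollary~1]{SH20}. The conclusion of \cite{SH20} lists three open problems: the multi-round capacity in general, the capacity without shared entanglement, and parties that deviate from the protocol. The case of restricted entanglement is raised again in \cite{ASHPHH22}.

Interaction has been studied more fully for a single server. Le Gall \cite{LeG12} gave a three-message protocol with quantum upload whose download rate tends to $1/2$ for long files. It is private when the server follows the protocol. If a single server may deviate, communication linear in the whole database is necessary \cite{BB15,ABCGLS19}. See \cite{SLH23} for a comparison of the single-server security models.

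\begin{table}[t]
\centering
\caption{Capacities of $\vT$-private retrieval for $1\le\vT<\vN$}\label{tab}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l|c|c|}
\hline
 & One round & Two or more rounds\\ \hline
Classical PIR, no server secrecy & $\dfrac{1-\vT/\vN}{1-(\vT/\vN)^{\vF}}$ \cite{SJ18} & $\dfrac{1-\vT/\vN}{1-(\vT/\vN)^{\vF}}$ \cite{SJmulti}\\ \hline
Symmetric QPIR, unlimited entanglement & $\min\Big\{1,\dfrac{2(\vN-\vT)}{\vN}\Big\}$ \cite{SH20} & $1$ (Theorem~\ref{theo:main}; \cite{SH20} for $\vT\le\vN/2$)\\ \hline
Symmetric QPIR, entanglement rate $\eta\in[0,1]$ & $\dfrac{\vN-\vT+\eta\min\{\vT,\vN-\vT\}}{\vN}$ (Theorem~\ref{theo:main}) & $1$ (Theorem~\ref{theo:main})\\ \hline
\end{tabular}
\end{table}

\subsection{Contribution}

We show that a second round removes the cost of collusion. For every $\vT<\vN$, the symmetric $\vT$-private QPIR capacity with two or more rounds is $1$, which is also the capacity with no secrecy requirement (Table~\ref{tab}). For $\vT=\vN-1$, this raises the rate from $2/\vN$ to $1$. The quantum gain over classical symmetric PIR is therefore not limited to a factor of two.

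The protocol needs no prior entanglement. Its upload is classical, and both the upload and the servers' shared randomness are negligible compared with a file. With a third round, the servers need not share anything. In the security model of \cite{SH20}, where all parties follow the protocol, it has zero error, perfect user secrecy and perfect server secrecy.

A one-round protocol automatically protects the user from deviating servers, since they receive nothing after answering. An interactive protocol need not do so. We prove that ours does, with vanishing leakage, as long as one server is honest. As in \cite{SH20}, server secrecy is claimed only for a user who follows the protocol.

We also determine the one-round capacity for every rate of shared entanglement. For unlimited entanglement this recovers \eqref{eq:SH} under weaker requirements. When $\vT>\vN/2$, the converse of \cite{SH20} needs vanishing leakage of the index, together with either vanishing error or perfect secrecy. Ours allows, at the same time, any error probability below $1$, any bounded leakage of the other files, and any leakage of the index below $\log\vF$.

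\subsection{Outline of protocol construction}

Cut each file into $N$ stripes, and let $X$ be a matrix that has the stripes of all files among its rows. For each stripe to be retrieved, a server prepares a \emph{block}. A block is a uniform superposition over vectors $w$, in which the Weyl operator $\sW(wX)$ has been applied to one half of a maximally entangled state. The server sends the register holding $w$ together with that half. A short padding makes the Weyl operators commute, and as a result the server retains no information about $w$.

The user measures $w$ and returns $g=w-e$, where $e$ is the unit vector of the desired stripe. The server undoes $\sW(gX)$ on its own half and sends that half too. What remains is the dense coding \cite{BW92} of the stripe $eX$, so the two halves together carry one bit per qubit.

A deviating server could keep a copy of $w$. To exclude this, the user first measures a random stabilizer of each block. The description of this stabilizer depends on the files, and is fetched by a classical $(\vN-1)$-private retrieval. That retrieval is inefficient, but it concerns only about one stripe of data, and \emph{one description serves for all $N$ blocks}. Its relative cost vanishes as $N$ grows, and the test does not disturb correctly prepared blocks.

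Several ingredients come from earlier work. Hiding the request by entanglement that the server itself has sent is the idea of Le Gall's protocol \cite{LeG12}. Padding Weyl operators to make them commute is the device behind entanglement-assisted codes \cite{BDH06}. The passage from a random choice to the desired one follows Beaver \cite{Bea95}. Checking an answer against a secretly scaled query is used in authenticated PIR \cite{CNCWF23}. The new points are the block state, which gives rate one and perfect server secrecy with classical upload, and the shared stabilizer test.

\subsection{Organization of paper}

Section~\ref{sec:basic} collects notation. Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:prelim} introduces the blocks and the test. Section~\ref{sec:protocol} proves achievability, and Section~\ref{sec:converse} proves the converse bounds.

\section{Fundamentals of Quantum Information Theory}\label{sec:basic}

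All systems are finite-dimensional. Logarithms are binary unless a base is shown, and $[N]=\{1,\dots,N\}$. We write $I(\cdot\,;\cdot)$ for quantum mutual information, $D(\cdot\|\cdot)$ for relative entropy, $\|\cdot\|_1$ for the trace norm and $h_2$ for binary entropy. Classical data are represented by computational basis states.

The maximally entangled state $\ket{\Phi}=d^{-1/2}\sum_j\ket{j}\ket{j}$ has completely mixed marginals and satisfies
\begin{equation}\label{eq:transpose}
(I\otimes Y^{\top})\ket{\Phi}=(Y\otimes I)\ket{\Phi}
\end{equation}
for every matrix $Y$. We use the following continuity bound.

\begin{prop}[{\cite[Lemma~2]{Win16}}]\label{prop:cont}
If states $\rho,\sigma$ on $\cA\otimes\mathcal B$ satisfy $\frac12\|\rho-\sigma\|_1\le\epsilon\le1$, then their conditional entropies $H(\cA|\mathcal B)$ differ by at most $2\epsilon\log\dim\cA+(1+\epsilon)h_2\big(\frac{\epsilon}{1+\epsilon}\big)$.
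\end{prop}

\section{Multi-Round QPIR Model and Main Result}\label{sec:model}

\subsection{Formal definition of a multi-round QPIR protocol}

We use the multi-round model of \cite[Section~V]{SH19}, with the convention that no party ever discards a system. By the dilation theorem this does not restrict the communication. It prevents a protocol from obtaining secrecy by instructing a party to forget.

The files $M=(M_1,\dots,M_{\vF})$ are independent and uniform on $[\vM]$, and every server knows all of them. The index $K$ is uniform on $[\vF]$ and independent of $M$. The memories of the servers start in a joint state $\rho_{\mathrm{prev}}$ that is independent of $(M,K)$. The user holds no part of this state.

In round $j\in[\vR]$, the user sends a classical query $Q^j_s\in\mathcal Q^j_s$ to each server $s\in[\vN]$. The server applies to its memory an isometry that depends on $M$ and on the queries it has received. This produces a new memory and an answer system $\cA^j_s$ of dimension $\vD_j$, which goes to the user.

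The first query $Q^1=(Q^1_s)_s$ is drawn from a distribution that depends only on $K$. For $j<\vR$, the query $Q^{j+1}$ is the outcome of a measurement on the user's systems, with one Kraus operator for each outcome and possibly a larger output space. After round $\vR$, a final measurement gives the output $\hat M$. All these measurements may depend on $K$ and on the earlier queries.

The upload cost, download cost and rate are
\[
U=\prod_{j,s}|\mathcal Q^j_s|,\qquad D=\prod_j\vD_j^{\vN},\qquad R=\frac{\log\vM}{\log D}.
\]
A protocol has \emph{entanglement rate at most $\eta$} if $\rho_{\mathrm{prev}}$ is a mixture of pure states whose one-server marginals all have rank at most $D^{\eta/\vN}$. Thus $\eta=0$ permits shared randomness but no entanglement, and $\eta=\infty$ means no restriction.

\subsection{Security measures}

Let $\mathcal U_j$ consist of all queries and quantum systems held by the user just after the $j$-th download. For $T\subset[\vN]$, let $\mathcal V_{T,j}$ consist of all queries and memories of the servers in $T$ just after the $j$-th query arrives. Write $M_k^c$ for the files other than $M_k$, and define
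\begin{align*}
\Perr&=\max_{m,k,q}\Pr[\hat M\ne m_k\mid M=m,K=k,Q^1=q],\\
\Sserv&=\max_{j,k,q}I(M_k^c;\mathcal U_j\mid K=k,Q^1=q),\\
\Suser&=\max_{j,\,m,\,|T|=\vT}I(K;\mathcal V_{T,j}\mid M=m).
\end{align*}
Here $(k,q)$ ranges over the pairs of positive probability.

We also define $\Suser^*$, the user secrecy against \emph{malicious} servers. The servers in $T$ are replaced by a single adversary. It knows $M$, holds their parts of $\rho_{\mathrm{prev}}$, receives their queries, and produces their answers by arbitrary quantum operations. Then $\Suser^*$ is the supremum of the expression for $\Suser$ over all adversaries, with $\mathcal V_{T,j}$ taken to be everything the adversary holds. Clearly $\Suser\le\Suser^*$.

For $\vR=1$ we have $\Suser=\Suser^*=\max_TI(K;Q^1_T)$. In that case the model and the measures are those of \cite[Section~III]{SH20}.

\subsection{Multi-round $\vT$-private QPIR capacity}

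Fix $\vN,\vF,\vT$, and parameters $\alpha\in[0,1)$ and $\beta,\gamma,\theta\in[0,\infty)$. Consider sequences of $\vR$-round protocols of entanglement rate at most $\eta$ such that $\vM\to\infty$ and $\limsup\log U/\log D\le\theta$. The capacity $C_{\mathrm{exact}}(\vR,\eta)$ is the supremum of $\liminf R$ over those sequences whose members all satisfy
\[
\Perr\le\alpha,\qquad\Sserv\le\beta,\qquad\Suser\le\gamma .
\]
For $C_{\mathrm{asymp}}(\vR,\eta)$, these three inequalities are required only of the limits superior. Replacing $\Suser$ by $\Suser^*$ defines $C^*_{\mathrm{exact}}(\vR,\eta)$ and $C^*_{\mathrm{asymp}}(\vR,\eta)$.

\subsection{Main result}

\begin{theo}\label{theo:main}
Let $\vN\ge2$, $\vF\ge2$ and $1\le\vT<\vN$. Let $\alpha\in[0,1)$, $\beta,\gamma,\theta\in[0,\infty)$ and $\eta\in[0,\infty]$.
\begin{enumerate}
\item[(i)] For every $\vR\ge2$,
\[
C_{\mathrm{exact}}(\vR,\eta)=C_{\mathrm{asymp}}(\vR,\eta)=C^*_{\mathrm{asymp}}(\vR,\eta)=1 .
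\]
If $\gamma>0$, then also $C^*_{\mathrm{exact}}(\vR,\eta)=1$.
\item[(ii)] For $\vR=1$ and $\gamma<\log\vF$, all four capacities equal
\[
C_1(\eta):=\frac{\vN-\vT+\min\{\eta,1\}\min\{\vT,\vN-\vT\}}{\vN}.
\]
For $\vR=1$ and $\gamma\ge\log\vF$, all four equal $1$.
\end{enumerate}
\end{theo}

Since $C_1(\infty)$ equals \eqref{eq:SH}, part (ii) contains \cite[Theorem~1]{SH20}. The upper bound in part (i) uses no secrecy condition, so the multi-round capacity without server secrecy is also $1$. The lower bound in part (i) follows from a finite-length statement.

\begin{theo}\label{theo:finite}
Let $\vN,\vF\ge2$ and $\vT=\vN-1$. Let $p\ge5$ be a prime, $N$ a positive multiple of $\vN$, and $\ell$ a positive integer. Put $F=\vF N+1$, $\nu=2\ell+F+N$ and $\epsilon=2/\sqrt p$. There is a two-round protocol with
\[
\log_p\vM=2N\ell,\qquad \log_pD=2N\ell+2NF+2\vN\nu,\qquad \log_pU\le(2\vN+N)F+\vN,
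\]
in which the servers share only a uniform string of $\kappa=2\ell+F(F+1)/2+FN+2(\vN-1)\nu$ symbols of $\Fp$. It satisfies $\Perr=\Sserv=\Suser=0$ and
\begin{equation}\label{eq:mal}
\Suser^*\le2\epsilon\log\vF+(1+\epsilon)\,h_2\Big(\frac{\epsilon}{1+\epsilon}\Big).
\end{equation}
\end{theo}

\begin{coro}\label{coro:nothing}
For $\vR\ge3$, Theorem~\ref{theo:main}(i) remains true if $\rho_{\mathrm{prev}}$ is required to be a product state.
\end{coro}

\section{Preliminaries for Protocol Construction}\label{sec:prelim}

\subsection{Weyl operators}

Let $p$ be an odd prime and $\omega=\exp(2\pi\sqrt{-1}/p)$. Vectors over $\Fp$ are rows unless stated otherwise, and division by $2$ is in $\Fp$. For $a,b\in\Fp^L$, define a unitary on $(\mathbb C^p)^{\otimes L}$ by
\[
\sW(a,b)\ket{j}=\omega^{b\cdot j+a\cdot b/2}\ket{j+a}\qquad(j\in\Fp^L).
\]
For $x=(a,b)$ and $x'=(a',b')$, let $[x,x']=b\cdot a'-a\cdot b'$. Direct calculation gives
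\begin{equation}\label{eq:weyl}
\sW(x)\sW(x')=\omega^{[x,x']/2}\,\sW(x+x').
\end{equation}
Since $\Tr\sW(x)=0$ for $x\ne0$, the vectors $\ket{\Phi_x}=(\sW(x)\otimes I)\ket{\Phi}$ with $x\in\Fp^{2L}$ form an orthonormal basis.

\subsection{Block states}\label{sec:block}

Let $X\in\Fp^{F\times2\ell}$ have rows $x_j$. Let $\Sigma\in\Fp^{F\times F}$ be symmetric, and let $\xi\in\Fp^F$. Define
\begin{equation}\label{eq:B}
G=\big([x_j,x_{j'}]\big)_{j,j'},\qquad B=\Sigma-G/2 .
\end{equation}
A \emph{block} consists of registers $\cC,\cD,\cE$ made of $F$, $\ell$ and $F$ qudits of dimension $p$, respectively. Let $\cD'$ and $\cE'$ be copies of $\cD$ and $\cE$. For $a\in\Fp^F$, put
\[
\sV(a)=\sW(aX)_{\cD}\otimes\sW(a,aB)_{\cE},\qquad
\sS(a)=\omega^{a\cdot\xi}\,\sW(a,0)_{\cC}\otimes\sV(a).
\]
The \emph{block state} is
\begin{equation}\label{eq:psi}
\ket{\psi}=p^{-F/2}\sum_{w\in\Fp^F}\omega^{w\cdot\xi}\ket{w}_{\cC}\otimes\sV(w)\ket{\Phi}_{\cD\cD'}\ket{\Phi}_{\cE\cE'} .
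\end{equation}

\begin{lemm}\label{lemm:block}
For all $a,a'\in\Fp^F$, we have $\sS(a)\sS(a')=\sS(a+a')$ and $\sS(a)\ket{\psi}=\ket{\psi}$. Moreover,
\begin{equation}\label{eq:reduced}
\Tr_{\cD'\cE'}\kb{\psi}=p^{-\ell-2F}\sum_{a\in\Fp^F}\sS(a).
\end{equation}
\end{lemm}

\begin{IEEEproof}
The matrix $G$ is antisymmetric, so $B-B^{\top}=-G$. Hence
\[
[aX,a'X]+[(a,aB),(a',a'B)]=a\,(G+B-B^{\top})\,a'^{\top}=0 .
\]
By \eqref{eq:weyl}, $\sV(a)\sV(a')=\sV(a+a')$, and the same relation for $\sS$ follows. The operator $\sS(a)$ maps the term $w$ of \eqref{eq:psi} to the term $w+a$, so it fixes $\ket{\psi}$. Finally,
\[
\Tr_{\cD'\cE'}\kb{\psi}=p^{-F}\sum_{w,w'}\omega^{(w-w')\cdot\xi}\,|w\rangle\langle w'|\otimes p^{-\ell-F}\,\sV(w-w').
\]
Substituting $a=w-w'$ gives \eqref{eq:reduced}.
\end{IEEEproof}

\subsection{Fundamental lemma for user secrecy}

Take $N$ blocks $\cC_i\cD_i\cE_i$ with operators $\sS_i(a)$ as above, where $\xi$ may depend on $i$. Label one coordinate of $\Fp^F$ by $0$. Let $v$ be uniform among the vectors whose coordinate $0$ equals $1$. Let $\Pi_v$ be the projection onto the vectors fixed by all of $\sS_1(v),\dots,\sS_N(v)$.

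The next lemma says that once the test $\Pi_v$ has been passed, the outcome of measuring $\cC_1\cdots\cC_N$ can be used as a one-time pad, whoever prepared the blocks.

\begin{lemm}\label{lemm:test}
Let $\ket{\phi}$ be a unit vector on the $N$ blocks and a further system $\mathcal Z$. For $u\in(\Fp^F)^N$, put
\[
\tau(u)=\mathbb E_v\sum_{w\in(\Fp^F)^N}\kb{w-u}\otimes\Tr_{\mathrm{blocks}}\big[\kb{w}_{\cC_1\cdots\cC_N}\,\Pi_v\kb{\phi}\Pi_v\big].
\]
There is an operator $\tau^0$, not depending on $u$, such that $\|\tau(u)-\tau^0\|_1\le2/\sqrt p$ for all $u$. If every $\sS_i(a)$ fixes $\ket{\phi}$, then $\tau(u)=\tau^0$ for all $u$.
\end{lemm}

\begin{IEEEproof}
By Lemma~\ref{lemm:block}, the operators $\bigotimes_i\sS_i(a_i)$ form a unitary representation of the additive group $(\Fp^F)^N$. So there are mutually orthogonal projections $P_\chi$, indexed by $\chi\in(\Fp^F)^N$ and summing to $I$, such that $\sS_i(a)P_\chi=\omega^{a\cdot\chi_i}P_\chi$. The projection $\Pi_v$ is the sum of those $P_\chi$ for which $v\cdot\chi_i=0$ for all $i$.

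Suppose $\chi_i\ne0$. If $\chi_i$ is supported on coordinate $0$, then $v\cdot\chi_i$ is never zero. Otherwise $v\cdot\chi_i$ is uniform on $\Fp$. Therefore
\[
\mathbb E_v\big\|(\Pi_v-P_0)\ket{\phi}\big\|^2=\sum_{\chi\ne0}\Pr_v[\,v\cdot\chi_i=0\text{ for all }i\,]\;\big\|P_\chi\ket{\phi}\big\|^2\le\frac1p .
\]
Vectors of norm at most $1$ satisfy $\|\kb{x}-\kb{y}\|_1\le2\|\ket{x}-\ket{y}\|$. With Jensen's inequality, this gives
\begin{equation}\label{eq:close}
\big\|\,\mathbb E_v\Pi_v\kb{\phi}\Pi_v-P_0\kb{\phi}P_0\,\big\|_1\le2/\sqrt p .
\end{equation}

Let $\mu_w=\Tr_{\mathrm{blocks}}[\kb{w}\,P_0\kb{\phi}P_0]$. For $a\in(\Fp^F)^N$, the unitary $Y=\bigotimes_i\sS_i(a_i)$ acts only on the blocks. It satisfies $YP_0=P_0$ and $Y^\dagger\kb{w}Y=\kb{w-a}$. Hence $\mu_w=\mu_{w-a}$ for all $a$, and
\[
\tau^0:=\sum_w\kb{w-u}\otimes\mu_w=I\otimes\mu_0
\]
does not depend on $u$. The operators $\tau(u)$ and $\tau^0$ are the images of the two operators in \eqref{eq:close} under the same channel, which proves the bound. If every $\sS_i(a)$ fixes $\ket{\phi}$, then those two operators are equal.
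\end{IEEEproof}

\section{Construction of QPIR Protocols}\label{sec:protocol}

\subsection{Construction of the two-round protocol}

Take the parameters of Theorem~\ref{theo:finite}. The $k$-th file is a list of $N$ stripes $x_{(k,1)},\dots,x_{(k,N)}\in\Fp^{2\ell}$. We index the coordinates of $\Fp^F$ by $\{0\}\cup([\vF]\times[N])$ and write $e_j$ for the unit vectors. There are $N$ blocks, and each server is in charge of $N/\vN$ of them.

\begin{prot}\label{prot:main}
The user's index is $k$.
\begin{enumerate}
\item \textbf{[Shared randomness]} The servers share the following independent, uniformly distributed data:
\begin{itemize}
\item a vector $x_0\in\Fp^{2\ell}$ and a symmetric matrix $\Sigma\in\Fp^{F\times F}$;
\item a matrix $\Xi\in\Fp^{F\times N}$ with columns $\xi_1,\dots,\xi_N$;
\item vectors $z_s,z'_s\in\Fp^{\nu}$ for $s\in[\vN]$, subject to $\sum_sz_s=\sum_sz'_s=0$.
\end{itemize}
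Let $X\in\Fp^{F\times2\ell}$ have rows $x_j$, that is, $x_0$ and all the stripes. Define $B$ by \eqref{eq:B}, and put
\[
\Lambda=(X\mid B\mid\Xi)\in\Fp^{F\times\nu}.
\]
Let $\ket{\psi_i}$ and $\sS_i(a)$ be the state and the operators of Section~\ref{sec:block} for $(X,\Sigma,\xi_i)$.

\item \textbf{[First query]} The user draws $v\in\Fp^F$ uniformly among the vectors with coordinate $0$ equal to $1$, and an independent uniform $c\in\Fp$. The user then draws $q_s,q'_s\in\Fp^F$ for $s\in[\vN]$, uniformly subject to
\[
\sum_sq_s=v,\qquad\sum_sq'_s=cv,
\]
and sends $(q_s,q'_s)$ to server $s$.

\item \textbf{[First download]} Server $s$ sends $y_s=q_s\Lambda+z_s$ and $y'_s=q'_s\Lambda+z'_s$. For each block $i$ in its charge, it prepares $\ket{\psi_i}$, sends $\cC_i\cD_i\cE_i$, and keeps $\cD'_i\cE'_i$.

\item \textbf{[Test]} The user reads all $y_s,y'_s$ in the computational basis and computes $y=\sum_sy_s$ and $y'=\sum_sy'_s$. If $y'\ne cy$, the user rejects. Otherwise, write $y=(y^{X},y^{B},y^{\Xi})\in\Fp^{2\ell}\times\Fp^F\times\Fp^N$ and put
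\[
\sT_i(v,y)=\omega^{y^{\Xi}_i}\,\sW(v,0)_{\cC_i}\otimes\sW(y^{X})_{\cD_i}\otimes\sW(v,y^{B})_{\cE_i}.
\]
The user measures $\{\Pi,I-\Pi\}$, where $\Pi$ projects onto the vectors fixed by all $\sT_i(v,y)$, and accepts exactly when the first outcome occurs.

\item \textbf{[Second query]} On rejection, the user sends a symbol $\perp$ to every server. On acceptance, the user measures each $\cC_i$ in the computational basis, obtains $w_i$, and sends
\[
g_i=w_i-e_{(k,i)}
\]
to the server in charge of block $i$.

\item \textbf{[Second download]} That server applies $\sW(-g_iX)^{\top}$ to $\cD'_i$, or does nothing if it received $\perp$, and sends $\cD'_i$. The register $\cE'_i$ is never sent.

\item \textbf{[Recovery]} The user measures each $\cD_i\cD'_i$ in the basis $\{\ket{\Phi_x}\}$ and outputs the $N$ outcomes.
\end{enumerate}
\end{prot}

The definitions give
\begin{equation}\label{eq:TS}
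\sT_i(v,v\Lambda)=\sS_i(v).
\end{equation}

\subsection{Analysis of Protocol~\ref{prot:main}}

This subsection proves Theorem~\ref{theo:finite}.

\subsubsection{Costs}
The first download has $2\vN\nu+N(\ell+2F)$ qudits and the second has $N\ell$. Both are divided equally among the servers. The first query has $2\vN F$ symbols. The second query to each server takes $p^{NF/\vN}+1\le p^{NF/\vN+1}$ values. The data in Step~1 are parametrized by $\kappa$ free symbols. This gives the stated costs.

\subsubsection{Error probability}
If all parties follow the protocol, then $y=v\Lambda$ and $y'=cy$. By \eqref{eq:TS} and Lemma~\ref{lemm:block}, the test accepts with certainty and leaves the state unchanged. The outcomes $w_i$ are independent and uniform. Given $w_i$, the state of $\cD_i\cD'_i\cE_i\cE'_i$ is $\ket{\Phi_{w_iX}}\ket{\Phi_{(w_i,w_iB)}}$ up to a phase. By \eqref{eq:transpose} and \eqref{eq:weyl}, Step~6 turns the first factor into
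\[
\big(\sW(w_iX)\sW(-g_iX)\otimes I\big)\ket{\Phi}\ \propto\ \ket{\Phi_{(w_i-g_i)X}}=\ket{\Phi_{x_{(k,i)}}} .
\]
So the output is the $k$-th file, and $\Perr=0$.

\subsubsection{Server secrecy}
Fix the files, the index $k$ and the first query. This also fixes $v$ and $c$. We show that the state of $\mathcal U_1$ does not depend on the files, and that the state of $\mathcal U_2$ depends only on the $k$-th file. Since the files are independent, this gives $\Sserv=0$.

\emph{The classical answers.} We claim that $y=(vX,vB,v\Xi)$ is uniform on $\Fp^\nu$. The vector $vX$ is uniform because it contains $x_0$ with coefficient $1$. The linear map $\Sigma\mapsto v\Sigma$ is onto $\Fp^F$, since it sends the symmetric matrix
\[
e_0^{\top}b+b^{\top}e_0-(v\cdot b)\,e_0^{\top}e_0
\]
to $b$. Thus $vB=v\Sigma-vG/2$ is uniform given $x_0$. Finally, $v\Xi$ is uniform given $(x_0,\Sigma)$, which proves the claim.

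Given $\Lambda$, the list $(y_s,y'_s)_s$ is uniform subject to having sums $y$ and $cy$. So its distribution does not depend on the files, and it is conditionally independent of $\Lambda$ given $y$.

\emph{The first download.} Condition on the classical answers and on $(x_0,\Sigma)$. The vectors $\xi_i$ are then independent, and $\xi_i$ is uniform on the hyperplane $v\cdot\xi_i=y^{\Xi}_i$. The average of $\omega^{a\cdot\xi_i}$ over this hyperplane vanishes unless $a$ is a multiple of $v$. By \eqref{eq:reduced} and \eqref{eq:TS}, the received blocks are in the state
\[
\bigotimes_{i=1}^N\Big(p^{-\ell-2F}\sum_{b=0}^{p-1}\sT_i(v,y)^{b}\Big).
\]
This is a function of $(v,y)$ alone. Hence the state of $\mathcal U_1$ does not depend on the files.

\emph{The second download.} Condition on all the shared randomness. The outcomes $w_i$ are independent and uniform, and they determine the second query. The register $\cC_i$ is in the state $\ket{w_i}$. The register $\cE_i$ is completely mixed and uncorrelated with the user's other systems, because $\cE'_i$ stays with the server. The pair $\cD_i\cD'_i$ is in the state $\ket{\Phi_{x_{(k,i)}}}$. This description involves neither the shared randomness nor the other files. So the state of $\mathcal U_2$ is the product of the state of the classical answers with a state determined by the $k$-th file.

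\subsubsection{User secrecy}\label{sec:usersec}
The first query is independent of $K$, so only the view after the second query matters. Fix the files, a coalition $T$, and a server $s^*\notin T$.

We strengthen the adversary as follows. It receives all the shared randomness, the first queries of all servers other than $s^*$, and the entire second query. It prepares all $N$ blocks, and all classical answers other than $(y_{s^*},y'_{s^*})$. The blocks of $s^*$ do not depend on the first query to $s^*$. Hence the strengthened adversary can reproduce the view of the original one.

The list $(q_s,q'_s)_{s\ne s^*}$ is uniform and independent of $(v,c,K)$. Therefore everything the adversary holds or sends in the first round is jointly independent of $(v,c,K)$. Condition on this list, on the shared randomness, and on the values $(y_s,y'_s)_{s\ne s^*}$ read by the user. The distribution of $(v,c,K)$ is unchanged. The blocks and the adversary's memory $\mathcal Z$ are then in a fixed state. We may take it to be a pure state $\ket{\phi}$, by giving a purifying system to the adversary.

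Since $s^*$ answers correctly,
\[
y=v\Lambda+\delta,\qquad y'=cv\Lambda+\delta',
\]
where
\[
\delta=\sum_{s\ne s^*}(y_s-q_s\Lambda-z_s),\qquad\delta'=\sum_{s\ne s^*}(y'_s-q'_s\Lambda-z'_s)
\]
are fixed by the conditioning. For index $k$, write the state of the second query and $\mathcal Z$ as $\tau^{\mathrm{rej}}+\tau^{\mathrm{acc}}_k$, according to the result of the test. The first term does not depend on $k$, because $k$ is used only after acceptance. For the second term there are two cases.
\begin{itemize}
\item If $(\delta,\delta')\ne(0,0)$, acceptance requires $\delta'=c\delta$. This holds for at most one value of $c$, so $\|\tau_k^{\mathrm{acc}}\|_1\le1/p$.
\item If $\delta=\delta'=0$, then $y'=cy$, and $\Pi=\Pi_v$ by \eqref{eq:TS}. So $\tau^{\mathrm{acc}}_k$ is the operator $\tau(u)$ of Lemma~\ref{lemm:test} with $u=(e_{(k,1)},\dots,e_{(k,N)})$.
\end{itemize}
In both cases, for all $k,k'$,
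\[
\tfrac12\|\tau_k^{\mathrm{acc}}-\tau_{k'}^{\mathrm{acc}}\|_1\le2/\sqrt p=\epsilon .
\]
The conditioning variables are independent of $K$. Averaging over them shows that the adversary's complete views for any two indices are within trace distance $\epsilon$. Now apply Proposition~\ref{prop:cont}, with $K$ as the first system, to the joint state of $K$ and the view, and to the product of a uniform $K$ with the view for index $1$. This gives \eqref{eq:mal}.

If the servers follow the protocol, then $\delta=\delta'=0$ and every $\sS_i(a)$ fixes $\ket{\phi}$. By the last assertion of Lemma~\ref{lemm:test}, the view does not depend on $k$ at all. Thus $\Suser=0$, and Theorem~\ref{theo:finite} is proved.

\subsection{Achievability for two or more rounds}

In Theorem~\ref{theo:finite}, take $\ell=N^2$ and a prime $p$ with $2^N<p<2^{N+1}$, and let $N\to\infty$ with $\vN$ and $\vF$ fixed. Then
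\[
\log_p\vM=2N^3,\qquad\log_pD=2N^3+O(N^2),\qquad\log_pU=O(N^2),\qquad\kappa=O(N^2).
\]
Hence $R=1-O(1/N)$, $\log U/\log D\to0$, and $\Suser^*=O(N2^{-N/2})$. The other three security measures vanish, and the entanglement rate is $0$. Secrecy against $\vN-1$ servers implies secrecy against fewer, and empty rounds may be added. This proves all lower bounds in Theorem~\ref{theo:main}(i).

\begin{IEEEproof}[Proof of the lower bounds in Corollary~\ref{coro:nothing}]
We replace Step~1 by a round of entanglement swapping. Each server prepares a maximally entangled state of two $\kappa$-qudit registers and sends one of them. The user measures the $\vN$ received registers in the orthonormal basis
\[
p^{-\kappa/2}\sum_{u\in\Fp^\kappa}\omega^{b\cdot u}\ket{u,\,u+a_2,\dots,u+a_{\vN}}\qquad(b,a_2,\dots,a_{\vN}\in\Fp^\kappa),
\]
and appends the outcome to the next query to every server. After local shifts and a phase correction, the servers hold $p^{-\kappa/2}\sum_u\ket{u}^{\otimes\vN}$, which is uncorrelated with the user. They then run Protocol~\ref{prot:main} with their operations controlled on $u$.

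Every view under consideration omits the register of some honest server, and that register is used only as a control from then on. We may therefore regard it as measured in the computational basis. For honest servers this reproduces Step~1 exactly. For malicious servers, the argument of Section~\ref{sec:usersec} applies to each value of the string held by $s^*$, because everything before Step~2 is independent of $(v,c,K)$. The additional upload and download are $O(\kappa)=O(N^2)$ symbols.
\end{IEEEproof}

\subsection{Achievability for one round}

If $\gamma\ge\log\vF$, the user announces $K$ and each server returns a fraction $1/\vN$ of the file. This has rate $1$. For $\gamma<\log\vF$, we time-share two known protocols.

\begin{prop}\label{prop:known}
There are one-round protocols with $\Perr=\Sserv=\Suser=0$ and the following properties.
\begin{enumerate}
\item[(a)] \cite[Section~V]{SH20} For $\vN/2\le\vT<\vN$, the rate is $2(\vN-\vT)/\vN$, and each server's part of $\rho_{\mathrm{prev}}$ has the same dimension as its answer.
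\item[(b)] \cite{WS17} For $1\le\vT<\vN$, the rate is $(\vN-\vT)/\vN$, the answers are classical and of equal length, and the servers share only randomness.
\end{enumerate}
\end{prop}

For $\vT<\vN/2$, apply (a) to $2\vN$ virtual servers with collusion threshold $\vN$, and let each real server play two of them. Thus for every $\vT$ there is a protocol as in (a) with rate $C_1(1)$. The protocol in (b) has rate $C_1(0)$.

Run many copies of both protocols on disjoint parts of the files. Use a fresh shared state for each copy, but only one query for each of the two protocols, the two being drawn independently given $K$. The upload is then constant and $\Suser=0$. Given $K$ and the queries, the copies are independent, so $\Perr=\Sserv=0$. Let the fraction of $\log D$ spent on the first protocol tend to $\min\{\eta,1\}$ without exceeding it. The entanglement rate is at most this fraction, and the rate tends to $C_1(\eta)$.

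\section{Converse Bounds}\label{sec:converse}

The capacity $C_{\mathrm{asymp}}$ is the largest of the four, so it suffices to bound it.

\subsection{Converse bound for any number of rounds}

Classical feedback does not raise the classical capacity of a noiseless quantum channel. A weak converse of this kind for multi-round QPIR is given in \cite{SH19}. We include a short proof of the strong form.

\begin{lemm}\label{lemm:one}
Every protocol satisfies $(1-\Perr)\,\vM\le D$.
\end{lemm}

\begin{IEEEproof}
Fix $k$, the first query, and the files other than $M_k$. Let $\pi$ range over the sequences of later queries. Let $\rho_{x,\pi}$ be the normalized state of $\cA=\bigotimes_{j,s}\cA_s^j$ that the servers produce when $M_k=x$ and they are fed the fixed sequence $\pi$.

The user's Kraus operators act on systems that the servers never touch again, so they commute with the later operations of the servers. Hence the probability of the queries $\pi$ and the output $x'$ is $\Tr\rho_{x,\pi}Y_{\pi,x'}$. Here $\{Y_{\pi,x'}\}$ is the POVM on $\cA$ obtained by composing the user's measurements, and it does not depend on $x$. Since $\rho_{x,\pi}\le I$,
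\[
(1-\Perr)\,\vM\le\sum_{x,\pi}\Tr\rho_{x,\pi}Y_{\pi,x}\le\sum_{x,\pi}\Tr Y_{\pi,x}=D .
\]
\end{IEEEproof}

As $\alpha<1$ and $\vM\to\infty$, every capacity is at most $1$. This completes the proofs of Theorem~\ref{theo:main}(i), of Corollary~\ref{coro:nothing}, and of the case $\gamma\ge\log\vF$ of Theorem~\ref{theo:main}(ii).

\subsection{Converse bound for one round}

As in \cite{SH20}, we treat the answers of $\vT$ servers as entanglement that assists the remaining servers. We combine this view with a Schmidt-rank inequality \cite{TH00} and the smoothing operator of Datta and Renner \cite{DR09}.

\begin{lemm}\label{lemm:conv}
Suppose that a one-round protocol has entanglement rate at most $\eta$ and satisfies $\Suser<\log\vF$. Then for every $\lambda>1$,
\[
\sqrt{1-\Perr}\le\sqrt{\frac{\lambda D^{C_1(\eta)}}{\vM}}+\sqrt{\frac{2(\Sserv+1)}{\log\lambda}} .
\]
\end{lemm}

We first deduce the converse from the lemma. Consider an admissible sequence of protocols with $\gamma<\log\vF$, and fix $\alpha'\in(\alpha,1)$. Eventually $\Perr\le\alpha'$, $\Sserv\le\beta+1$ and $\Suser<\log\vF$. Choose a constant $\lambda$ with $2(\beta+2)/\log\lambda\le(1-\alpha')/4$. Lemma~\ref{lemm:conv} then gives
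\[
\vM\le\frac{4\lambda}{1-\alpha'}\,D^{C_1(\eta)} .
\]
Since $\vM\to\infty$, also $D\to\infty$, and $\limsup R\le C_1(\eta)$. This proves Theorem~\ref{theo:main}(ii).

\subsection{Proof of Lemma~\ref{lemm:conv}}

Write $\vD=\vD_1$ and $Q=Q^1$. Fix a set $T$ of $\vT$ servers, and split the answers as $\cA=\cA_T\otimes\cA_{T^c}$.

\smallskip\noindent\textbf{Step 1:} \emph{The answers of $T$ carry little information about the requested file.}
Since $I(K;Q_T)<\log\vF$, the index $K$ is not a function of $Q_T$. So there are pairs $(k,q)$ and $(k',q')$ of positive probability with $k\ne k'$ and $q_T=q'_T$.

Let $\rho_x$ be the state of $\cA$ given $Q=q$ and $M_k=x$, averaged over the other files. Let $\sigma_x$ be its marginal on $\cA_T$, and let $\sigma=\mathbb E_x\sigma_x$ with $x$ uniform. The state $\sigma_x$ depends on $q$ only through $q_T$, and $M_k$ is part of $M_{k'}^c$. Hence
\begin{equation}\label{eq:holevo}
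\mathbb E_xD(\sigma_x\|\sigma)=I(M_k;\cA_T\mid K=k',Q=q')\le\Sserv .
\end{equation}

\noindent\textbf{Step 2:} \emph{Use of the entanglement constraint.}
Put $\Gamma=\vD^{\min\{\eta,1\}\min\{\vT,\vN-\vT\}}$, so that $\Gamma\vD^{\vN-\vT}=D^{C_1(\eta)}$. By assumption, $\rho_{\mathrm{prev}}$ is a mixture of pure states of Schmidt rank at most $\vD^{\eta\min\{\vT,\vN-\vT\}}$ across the cut $T|T^c$. Local Kraus operators do not increase Schmidt rank. Moreover, no vector in $\cA$ has Schmidt rank above $\vD^{\min\{\vT,\vN-\vT\}}$. So $\rho_x$ is a mixture of pure states of Schmidt rank at most $\Gamma$.

For a unit vector $\ket{\phi}$ with marginal $\phi_T$, the Schmidt rank equals $\langle\phi|\phi_T^{-1}\otimes I\ket{\phi}$, where the inverse is taken on the support. If this rank is at most $\Gamma$, then $\kb{\phi}\le\Gamma\phi_T\otimes I$. By linearity,
\begin{equation}\label{eq:schmidt}
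\rho_x\le\Gamma\,\sigma_x\otimes I_{\cA_{T^c}} .
\end{equation}

\noindent\textbf{Step 3:} \emph{Smoothing.}
Restrict $\cA_T$ to the support of $\sigma$, which contains the support of every $\sigma_x$. Let $\Delta_x$ be the positive part of $\sigma_x-\lambda\sigma$, and let $P$ project onto its support. Put $a=\Tr P\sigma_x$ and $b=\Tr P\sigma$. Then $\Tr\Delta_x\le a$ and $b\le a/\lambda$. Monotonicity of relative entropy under the measurement $\{P,I-P\}$ gives
\[
D(\sigma_x\|\sigma)\ge a\log\lambda+(1-a)\log(1-a)\ge a\log\lambda-1 .
\]
Together with \eqref{eq:holevo}, this yields
\begin{equation}\label{eq:delta}
\mathbb E_x\Tr\Delta_x\le\frac{\Sserv+1}{\log\lambda}.
\end{equation}

Define $J_x=(\lambda\sigma)^{1/2}(\lambda\sigma+\Delta_x)^{-1/2}$, which acts on $\cA_T$ and satisfies $J_x^\dagger J_x\le I$. From $\sigma_x\le\lambda\sigma+\Delta_x$ and \eqref{eq:schmidt}, we obtain
\begin{equation}\label{eq:dom}
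J_x\rho_xJ_x^\dagger\le\Gamma\lambda\,\sigma\otimes I_{\cA_{T^c}} .
\end{equation}
Also $0\le(I-J_x)^\dagger(I-J_x)\le2I-J_x-J_x^\dagger$, and therefore
\begin{align}
\Tr(I-J_x)\rho_x(I-J_x)^\dagger
&\le\Tr(2I-J_x-J_x^\dagger)(\lambda\sigma+\Delta_x)\notag\\
&=2\Tr(\lambda\sigma+\Delta_x)-2\Tr(\lambda\sigma)^{1/2}(\lambda\sigma+\Delta_x)^{1/2}\notag\\
&\le2\Tr\Delta_x .\label{eq:rest}
\end{align}
The last inequality uses the operator monotonicity of the square root.

\smallskip\noindent\textbf{Step 4:} \emph{The probability of success.}
Let $\{Y_x\}$ be the user's POVM for $(k,q)$, so that $1-\Perr\le\mathbb E_x\Tr Y_x\rho_x$. Write
\[
Y_x^{1/2}\rho_x^{1/2}=Y_x^{1/2}J_x\rho_x^{1/2}+Y_x^{1/2}(I-J_x)\rho_x^{1/2},
\]
and apply the triangle inequality for the norm $(Z_x)_x\mapsto(\mathbb E_x\Tr Z_x^\dagger Z_x)^{1/2}$. Using $Y_x\le I$ in the second term, we get
\[
\sqrt{1-\Perr}\le\sqrt{\mathbb E_x\Tr Y_xJ_x\rho_xJ_x^\dagger}+\sqrt{\mathbb E_x\Tr(I-J_x)\rho_x(I-J_x)^\dagger}.
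\]
By \eqref{eq:dom} and $\sum_xY_x=I$, the first expectation is at most $\Gamma\lambda\vD^{\vN-\vT}/\vM=\lambda D^{C_1(\eta)}/\vM$. By \eqref{eq:rest} and \eqref{eq:delta}, the second is at most $2(\Sserv+1)/\log\lambda$. This proves the lemma.

\begin{remark}
Step~1 uses the fact that $\Perr$ and $\Sserv$ are worst-case over the queries, as in \cite[Theorem~1]{SH20}. We do not claim Theorem~\ref{theo:main}(ii) for the averaged measures considered in the appendix of \cite{SH20}.
\end{remark}

\section{Conclusion}

With one round, the symmetric $\vT$-private QPIR capacity grows linearly with the servers' entanglement rate, from $(\vN-\vT)/\vN$ to $\min\{1,2(\vN-\vT)/\vN\}$. With two rounds it is $1$ for every $\vT<\vN$, and prior entanglement is unnecessary. Rate $1$ is approached with perfect security when all parties follow the protocol, and with vanishing leakage of the index when up to $\vN-1$ servers are malicious.

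Two questions remain. First, we have not determined $C^*_{\mathrm{exact}}$ in general for $\gamma=0$ and $\vR\ge2$, where malicious servers must learn exactly nothing. Second, our protocol protects the request from malicious servers, but it does not guarantee a correct output against them. Nor does it prevent a deviating user from retrieving linear combinations of stripes of different files. It would be interesting to know whether these deviations can also be detected or prevented at rate $1$.

\end{document}
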